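# The gap between policy evaluation and control: value iteration is optimal unless the model is stored

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance reduction makes it possible to evaluate a policy on a fixed dataset with a number of full passes that does not depend on the discount factor $\gamma$. We prove that nothing comparable exists for finding an optimal policy. After $p$ passes, value iteration knows the optimal values to within $\gamma^p/(2(1-\gamma))$ and holds a policy that loses at most $\gamma^p/(1-\gamma)$. We show that no algorithm whose memory is polynomially smaller than the dataset improves either worst-case guarantee, even by a constant factor. No span condition or update rule is assumed, and the algorithm may be randomized, use unlimited computation, and evaluate polynomially many policies per pass. We also prove that about $n^{1/3}$ passes are needed on $n$ states, and that a number of passes polynomial in the horizon is needed even with two actions per state.

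## 1 Introduction

Reinforcement learning has two basic computational tasks. *Policy evaluation* asks for the value function of a given policy, and *control* asks for the best policy. Evaluation matters largely because it is the inner step of control methods such as policy iteration and actor-critic. In both tasks the main obstacle is the effective horizon $H=1/(1-\gamma)$.

On a fixed dataset, evaluation needs very few passes. Least-squares TD needs one pass and a memory quadratic in the dimension (Bradtke & Barto, 1996). Mustafin, Olshevsky and Paschalidis (2024) showed that TD-SVRG has the rate of SVRG in convex optimization. It reaches accuracy $\epsilon$ with $O(\log(1/\epsilon))$ full passes, each followed by a batch of sampled updates.

For control, value iteration and policy iteration are guaranteed to finish in $O(H\log(1/\epsilon))$ passes. Attempts to speed them up include momentum (Goyal & Grand-Clément, 2023), anchoring (Lee & Ryu, 2023) and policy mirror descent (Johnson et al., 2023). Variance-reduced value iteration (Sidford et al., 2018; Jin et al., 2024) makes the iterations cheaper but still performs about $H$ of them. Graur et al. (2026) reduce exact control to evaluation and approximate control. On $n$ states, interior point methods replace $H$ by $\sqrt n$ (Lee & Sidford, 2014), and they can be run with $\tilde O(n^2)$ memory (Liu et al., 2023).

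The existing lower bounds on iterations concern restricted classes of methods. Goyal and Grand-Clément (2023), Lee and Ryu (2023) and Li et al. (2021) assume that the iterates stay in a linear span generated by earlier backups. Johnson et al. (2023) treat policy mirror descent, Fearnley (2010) treats Howard's rule, and a recent preprint (arXiv:2612.34243) treats path-following methods. Unrestricted pass lower bounds are known for linear programs of fixed dimension (Guha & McGregor, 2008; Assadi, Karpov & Zhang, 2019), where they are at most logarithmic. Polynomial ones are known for certain graph problems (Assadi, Chen & Khanna, 2019).

### 1.1 Motivation and Contribution

These lower bounds do not tell us whether control is harder than evaluation. The instances behind the span bounds have one action per state, so a single policy evaluation solves them. The instances that defeat particular policy updates are small enough to be copied into memory and solved by other means. It therefore remained possible that some combination of backups, fast evaluations and auxiliary computation finds an optimal policy in a few passes.

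We rule this out. Table 1 summarizes the results.

**Table 1.** Number of passes or iterations needed for error $\epsilon H$. Here $n$ is the number of states, $L=\ln(1/\epsilon)$, and $c$ is any constant. The lower bounds in terms of $H$ are for large enough $n$, and the one in terms of $n$ is for large enough $H$ and $L\le n$.

| Task | Class of algorithms | Upper bound | Lower bound |
|---|---|---|---|
| Evaluation | memory $\tilde O(n^2)$ | $1$ | $1$ |
| Control | span methods, mirror descent | $O(HL)$ | $\Omega(HL)$, earlier work |
| Control | all, memory $n^c$ | $O(HL)$ | $\Omega(HL)$ with sharp constant, **this paper** |
| Control | all, memory $n^c$, $c>2$ | $\tilde O(\sqrt n\,L)$ | $\tilde\Omega(n^{1/3}L^{2/3})$, **this paper** |
| Control, two actions | all, memory $\tilde O(n)$, with a critic | $O(HL)$ | $\tilde\Omega(H^{1/4})$, **this paper** |

- We determine the minimax error of control after $p$ passes, including the constant. Value iteration attains it, and a memory almost as large as the dataset does not help.
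- The same bound holds for every method built from Bellman backups, greedy steps, policy evaluations and Newton steps, even with polynomially many of them per round. To our knowledge, this is the first proof that value iteration and policy iteration are optimal without a restriction on how such results are combined.
- We prove a bound for all values of $n$, $\gamma$ and $\epsilon$. It excludes any method of this kind with polylogarithmically many iterations, including interior point methods.
- The instances above have many actions. We also prove a polynomial lower bound with two actions per state, for algorithms that hold a full $Q$-table and can call a high-precision critic.

In short, no improvement in policy evaluation can remove the horizon from control. The first two results are tight. The exponents $1/3$ and $1/4$ in the last two do not match the upper bounds.

## 2 Problem formulation

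Let $\mathcal S$ be a known set of $n$ states and let $\gamma\in(0,1)$. A dataset $\mathcal D$ is a sequence of $N$ tuples $(s,a,r,s')$ with $r\in[0,1]$, in which every state appears as a first coordinate. It defines an empirical MDP. The actions available at $s$ are those that appear with $s$, the reward $r(s,a)$ is the average observed reward, and $P(\cdot\mid s,a)$ is the observed distribution of next states. The Bellman operator is
$$(TV)(s)=\max_a\Big\{r(s,a)+\gamma\sum_{s'}P(s'\mid s,a)V(s')\Big\}.$$
We write $V^*$ for its fixed point and $V^\pi,Q^\pi$ for the value functions of a policy $\pi$. Logarithms written $\log$ have base $2$.

An algorithm returns either a vector $\hat V$ or a policy $\pi$, given as a table with one available action for each state. Its *error* is $\|\hat V-V^*\|_\infty$ or $\|V^\pi-V^*\|_\infty$, respectively.

**Assumption 2.1 (Grouped data).** Tuples with the same pair $(s,a)$ are consecutive in $\mathcal D$.

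**Assumption 2.2 (Sequential access).** A *$p$-pass algorithm with memory $M\ge1$* reads $\mathcal D$ from beginning to end $p$ times and retains at most $M$ bits from one tuple to the next. Its output is determined by the final memory content and its random string.

The algorithm may use unlimited computation. It knows $n$, $N$, $\gamma$ and its current position, and its random string does not count as memory. Assumption 2.1 can only help the algorithm. It lets one pass compute $TV$ while storing $O(n)$ numbers.

Our benchmark is value iteration, $V_j=T^j0$. These iterates increase, and $0\le V^*-V_p\le\gamma^pH$. The policy $\pi_p$ that is greedy for $V_{p-1}$ is found during pass $p$. Its own Bellman operator maps $V_{p-1}$ to $V_p\ge V_{p-1}$, so $V^{\pi_p}\ge V_p$. With $\hat V=V_p+\gamma^pH/2$ we therefore have, up to rounding,
$$\|\hat V-V^*\|_\infty\le\frac{\gamma^p}{2(1-\gamma)},\qquad \|V^{\pi_p}-V^*\|_\infty\le\frac{\gamma^p}{1-\gamma}.\tag{1}$$
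Policy iteration started from $\pi_1$ dominates these iterates and has the same guarantees.

## 3 The hard dataset

Let $\mathbb F$ be a field whose size $w$ is a power of two, and let $1\le k<w$. Let $Z$ be the set of polynomials over $\mathbb F$ of degree less than $k$, and put $K=|Z|=w^k$.

Draw a polynomial $z_0\in Z$ and *tables* $f_1,\dots,f_\ell:Z\to Z$, all uniformly and independently. They determine the sequence
$$z_i=f_i(z_{i-1}),\qquad i=1,\dots,\ell .$$

The states are the triples $(i,x,y)$ with $0\le i\le\ell$ and $x,y\in\mathbb F$. We call $i$ the layer of the state. The state stands for the claim "$z_i(x)=y$", and we call it *true* or *false* according to that claim. To defend a claim, the agent names a candidate $g$ for $z_{i-1}$ that would imply it. The environment then tests $g$ at a random point.

> **Construction 1.**
>
> 1. Every state has an *idle* action, which is a self-loop. Its reward is $1$ at true states of layer $0$. All other rewards in the MDP are $0$.
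> 2. For $i\ge1$, the state $(i,x,y)$ has an action $g$ for each $g\in Z$ with $f_i(g)(x)=y$.
> 3. Action $g$ leads to $(i-1,x',g(x'))$, where $x'$ is uniform in $\mathbb F$.
> 4. Block $i$ of the dataset lists the actions of layer $i$. It has one tuple for each idle action and $w$ tuples for each other action, one for each $x'$.
> 5. The blocks appear in the order $\ell,\ell-1,\dots,0$.

The empirical MDP of this dataset is exactly the MDP described, and
$$n=(\ell+1)w^2,\qquad N=\ell w^{k+2}+n .$$
Block $0$ depends only on $z_0$, and block $i\ge1$ depends only on $f_i$. The lengths of the blocks are not random.

## 4 Outline of the Analysis

Two properties are needed. The information that passes from one layer to the next must have far more possible values than there are states, so that the algorithm cannot prepare for all of them. It must also cross each layer with almost no loss beyond the factor $\gamma$.

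The second property is the delicate one, since a Bellman operator cannot amplify differences in value. Suppose that each state held one bit of $z_i$ and that an action tested a random bit. A candidate that is wrong in one bit would almost always pass, and the gap between true and false states would collapse within a few layers. Distinct polynomials disagree almost everywhere, so a false claim almost always leads to another false claim.

Testing a polynomial at a random point is the basic step of algebraic interactive proofs (Lund et al., 1992). The connection between such proofs with small verifiers and games against nature is also known (Condon, 1989; Goldwasser et al., 2015). Our use of the test is to place arbitrary large tables in the action sets of a small MDP, at a cost of one transition per table.

**Lemma 4.1.** *In Construction 1, put $\Delta_i=\gamma^i(1-k/w)^iH$, and let $s$ be a state of layer $i$.*

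*(a) If $s$ is true, then $V^*(s)=\gamma^iH$.*

*(b) Let $\pi$ be a deterministic policy. If $s$ is false, or if $i\ge1$ and $\pi(s)\ne z_{i-1}$, then $V^\pi(s)\le\gamma^iH-\Delta_i$.*

*Proof.* See Appendix A. ∎

An accurate output therefore reveals $z_\ell$. Finding $z_\ell$ is the pointer chasing problem (Nisan & Wigderson, 1993; Guha & McGregor, 2008). We need the following variant of the known lower bounds, in which $z_0$ is regarded as table $0$, a table with one cell.

**Lemma 4.2.** *Distribute the tables $0,\dots,\ell$ among players so that consecutive tables have different owners. The players write on a common blackboard in $R$ turns. The speakers and message lengths are fixed in advance, and the total length is $C$ bits. A message may depend on the speaker's tables, the blackboard and shared randomness.*

*Suppose that the list of owners of tables $0,1,\dots,\ell$ is not a subsequence of the list of speakers. Then any guess computed from the blackboard, the shared randomness and $z_0,\dots,z_{\ell-1}$ equals $z_\ell$ with probability at most*
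$$\frac{2(C+2R+2\ell+1)}{K}.$$

*Proof.* See Appendix B. The argument uses the density-restoring partition of Göös et al. (2017), which Mao et al. (2025) applied to pointer chasing. ∎

Together the two lemmas give the estimate used in the next three subsections.

**Proposition 4.3.** *Run a $p$-pass algorithm with memory $M$ on Construction 1 with $\ell=p\ge 1$. The probability that it returns a vector with error less than $\Delta_p/2$, or a policy with error less than $\Delta_p$, is at most $18p^2M/w^k$.*

*Proof.* See Appendix C. ∎

## 5 Main results

We begin with the sharp bound for a fixed number of passes and its consequence for oracle methods. We then treat the dependence on the number of states and the case of two actions.

### 5.1 Optimality of value iteration in the finite sample setting

**Theorem 5.1.** *Fix $\gamma\in(0,1)$, $p\ge1$, $\delta\in(0,1)$ and $c\ge1$. There is a sequence of distributions over datasets, with $n\to\infty$, $N=n^{O(1)}$ and $N^{1-\delta}\ge n^c$, for which the following holds. For every $p$-pass algorithm with memory $N^{1-\delta}$, with probability $1-o(1)$ the output $\hat V$ or $\pi$ satisfies, respectively,*
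$$\|\hat V-V^*\|_\infty\ge(1-o(1))\frac{\gamma^p}{2(1-\gamma)},\qquad \|V^\pi-V^*\|_\infty\ge(1-o(1))\frac{\gamma^p}{1-\gamma}.$$
*The $o(1)$ terms do not depend on the algorithm.*

*Proof.* See Appendix D. ∎

Both bounds match (1). In the worst case, value iteration with $O(n)$ stored numbers is as good as any algorithm that stores $N^{0.99}$ bits.

Appendix D also proves two variants. If $N$ is allowed to be superpolynomial in $n$, the memory can be as large as $N/\log^3N$. If Assumption 2.1 is dropped, the dataset can be a single closed trajectory, which is a balanced dataset in the terminology of Mustafin et al. (2024).

### 5.2 Methods based on policy evaluation

Call a query *simple* if it can be answered in one pass with memory $n^c$. For a large enough constant $c$, and with sums computed to polynomially many bits, the following queries are simple on our datasets.

- Given any $V$, return $TV$ and a greedy policy together with its rewards and transition matrix.
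- Given a policy $\pi$, return its transition matrix, its occupancy measure and $V^\pi$. The policy may be a table, or a softmax of a linear function of $r(s,a)$ and $P(\cdot\mid s,a)$.
- Given $V$, return the gradient and Hessian of the logarithmic barrier for the Bellman inequalities.
- Return a polynomial-size batch of tuples from given or random positions.

An *oracle algorithm* has unlimited memory and computation, but it sees the dataset only through simple queries. In each round it makes up to $n^c$ of them, chosen as any function of the earlier answers and its random string.

**Corollary 5.2.** *For every constant $c$, the conclusions of Theorem 5.1 and of Theorem 5.3 below hold for oracle algorithms with $p$ rounds.*

*Proof.* One pass answers all queries of a round in parallel. Keep the final memory content of every query made so far. The next queries can be recomputed from these contents whenever they are needed. This gives a $p$-pass algorithm with memory $pn^{2c}\le n^{2c+1}$, so the theorems apply with $2c+1$ in place of $c$. ∎

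The class includes policy iteration, soft policy iteration and natural policy gradient. It also includes momentum, anchoring, Anderson and quasi-Newton versions of value iteration, and every combination of these methods.

### 5.3 Dependence on the number of states

When the horizon is long relative to the number of states, methods from linear programming take fewer passes than value iteration. The next theorem limits this gain.

**Theorem 5.3.** *For every $c\ge1$ there are constants $\kappa>0$ and $n_0$ with the following property. Let $n\ge n_0$, $\gamma\in[1/2,1)$, $\epsilon\in(0,1/4]$ and $L=\ln(1/\epsilon)$, and suppose that*
$$1\le p\le\kappa\min\left\{\frac{L}{1-\gamma},\ \Big(\frac{nL^2}{\log^2n}\Big)^{1/3},\ \frac{n}{\log^2n}\right\}.$$
*There is a distribution over datasets with $n$ states and $N\le n^{c+5}$ on which every $p$-pass algorithm with memory $n^c$ has error greater than $\epsilon/(1-\gamma)$ with probability greater than $1/2$.*

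*Proof.* See Appendix E. ∎

Value iteration matches the first term. The third term governs exact solution. It is matched up to logarithmic factors by the streaming version of Clarkson's algorithm (Assadi, Karpov & Zhang, 2019), provided $c$ is large enough. For the middle term, a gap remains between our $n^{1/3}$ and the $\sqrt n$ of interior point methods. The same exponent $1/3$ appears in Nemirovski's (1994) lower bound for parallel convex optimization with a local oracle.

### 5.4 Two actions per state

In Construction 1 the memory is too small to hold a $Q$-table. We now consider MDPs with at most two actions per state, and we allow a memory that holds many such tables.

We also give the algorithm a *critic*. Between passes, the algorithm may specify any randomized policy, together with either the true rewards or an auxiliary reward table with entries in $[0,1]$. The critic returns the whole table $Q^\pi$ with entrywise error at most $2^{-b}$, where $b\ge0$. A *step* is a pass or a call to the critic.

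**Theorem 5.4.** *There is a constant $\kappa>0$ such that the following holds for all sufficiently large $H$ and all $1\le p\le H^{1/4}$. There is a distribution over datasets with $n,N=H^{O(1)}$ and at most two actions per state that has the following property. Suppose that an algorithm with $p$ steps and memory $M$ has error at most $H/8$ with probability at least $1/2$, for every critic of accuracy $2^{-b}$. Then*
$$p^4\left(\frac Mn+b+\log H\right)\ge\frac{\kappa H}{\log H}.$$

*Proof.* See Appendix F. ∎

Jin et al. (2024) call an algorithm model-free if its memory is nearly linear in the number of state-action pairs. By Theorem 5.4, such an algorithm needs $\tilde\Omega(H^{1/4})$ steps, even when the critic supplies polylogarithmically many correct bits.

## 6 Conclusions

We have shown that the small number of passes achievable in policy evaluation does not carry over to control. For algorithms that cannot store the model, the worst-case error after $p$ passes is exactly that of value iteration, however policy evaluations are used along the way. The proof encodes a chain of table lookups in an MDP by means of polynomial tests, so that each lookup costs one factor of $\gamma$ and almost nothing more.

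Our bounds count passes in a fixed order, or rounds of oracle queries. They do not bound running time under adaptive random access, and they do not cover passes over a randomly shuffled dataset. The correct exponents in Theorems 5.3 and 5.4 are not settled here.

## A Proof of Lemma 4.1

Rewards are collected only in layer $0$, and reaching it from layer $i$ takes at least $i$ transitions. Hence every policy has value at most $\gamma^iH$ in layer $i$.

For $i\ge1$, the action $z_{i-1}$ is available at $(i,x,y)$ exactly when $f_i(z_{i-1})(x)=y$, that is, exactly when the state is true. It always leads to a true state. Playing these actions reaches a true state of layer $0$ in $i$ transitions, which proves (a).

We prove (b) by induction on $i$. A false state of layer $0$ has value $0=H-\Delta_0$. Let $i\ge1$. In both cases of (b) we have $\pi(s)\ne z_{i-1}$. If $\pi(s)$ is idle, then $V^\pi(s)=0$ and the bound holds.

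Otherwise $\pi(s)$ is a polynomial $g\ne z_{i-1}$. The two polynomials agree at fewer than $k$ points, so the next state is false with probability at least $1-k/w$. By the induction hypothesis,
$$V^\pi(s)\le\gamma\big(\gamma^{i-1}H-(1-k/w)\Delta_{i-1}\big)=\gamma^iH-\Delta_i .\qquad∎$$

## B Proof of Lemma 4.2

By averaging, we may fix the shared randomness. A *cell* is an entry $(i,g)$ of a table, and its value is $f_i(g)$. Let $c_0$ be the only cell of table $0$, and let $c_i=(i,z_{i-1})$ for $i\ge1$. The value of $c_i$ is $z_i$. The proof has four steps.

**Step B.1 (Schedule).** Let $\tau_0$ be the first turn of the owner of table $0$. For $i\ge1$, let $\tau_i$ be the first turn after $\tau_{i-1}$ of the owner of table $i$. By hypothesis, $\tau_\ell$ does not exist.

If some of $\tau_0,\dots,\tau_{\ell-1}$ do not exist, append the missing turns in order, with empty messages. There are now at most $R+\ell$ turns, and $\tau_0,\dots,\tau_{\ell-1}$ all exist. The owner of table $\ell$ does not speak after $\tau_{\ell-1}$.

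**Step B.2 (An observer).** We describe an observer who sees the blackboard and some additional information. Each observation is a function of the earlier observations and the current speaker's tables. Given the observations, the players' inputs are therefore independent, and the input of player $j$ is uniform on some set $\Omega_j$.

The observer marks certain cells whose values it knows. We maintain the following invariant between turns. For every player $j$, every set $J$ of unmarked cells of that player, and every assignment $\alpha$ to $J$,
$$\Pr_{\Omega_j}[\text{the values on }J\text{ are }\alpha]\le(2/K)^{|J|}.\tag{2}$$
Initially nothing is marked and (2) holds. During a turn of player $j$ the observer performs three operations.

(a) If the turn is $\tau_i$, it learns the value $z_i$ of $c_i$ and marks $c_i$, unless $c_i$ is already marked. It knows which cell this is, because for $i\ge1$ it has known $z_{i-1}$ since turn $\tau_{i-1}$.

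(b) It learns the message.

(c) It partitions the current set $\Omega_j$ as follows. Start with $\Omega'=\Omega_j$. Choose an inclusion-maximal set $J$ of unmarked cells for which some assignment $\alpha$ has probability at least $(2/K)^{|J|}$ under the uniform distribution on $\Omega'$. Such a set exists, since $J=\emptyset$ qualifies. Remove from $\Omega'$ the inputs that agree with $\alpha$, call them one part, and repeat until $\Omega'$ is empty. The observer learns which part contains the actual input, and marks the set $J$ of that part.

Operation (c) restores (2). Indeed, if a set $J'$ violated (2) inside the part, then $J\cup J'$ would contradict the maximality of $J$.

**Step B.3 (Few cells are marked).** Let $u_j$ be the number of unmarked cells of player $j$, and define
$$D=\sum_j\big(u_j\log K-\log|\Omega_j|\big).$$
Initially $D=0$. Marked cells are constant on $\Omega_j$, so $D\ge0$ at all times.

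Learning a random variable decreases $\log|\Omega_j|$ in expectation by the entropy of that variable. Thus (a) does not increase $D$ in expectation: a newly marked cell has entropy at most $\log K$, and $u_j$ drops by one. Operation (b) increases $D$ in expectation by at most the length of the message.

For (c), let $\theta_r=|\Omega'|/|\Omega_j|$ just before the $r$-th part is removed, and let $J_r$ be the set of cells of that part. The part has size at least $\theta_r|\Omega_j|(2/K)^{|J_r|}$. If it contains the input, then $D$ changes by at most $\log(1/\theta_r)-|J_r|$. This happens with probability $\theta_r-\theta_{r+1}$, and
$$\sum_r(\theta_r-\theta_{r+1})\log\frac1{\theta_r}\le\int_0^1\log\frac1u\,du<2 .$$

Let $F$ be the total number of cells marked in operations (c). Summing over all turns and using $D\ge0$ gives
$$\mathbb E F\le C+2(R+\ell).\tag{3}$$

**Step B.4 (The pointer avoids the marked cells).** For $0\le i<\ell$, say that a *hit* occurs at $\tau_i$ if the cell $c_{i+1}=(i+1,z_i)$ is already marked at the start of that turn.

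Suppose that no hit has occurred before $\tau_i$. We claim that $c_i$ is unmarked at the start of $\tau_i$. For $i=0$, its owner has not spoken yet. For $i\ge1$, it was unmarked at the start of $\tau_{i-1}$. That turn belongs to a different player, and the owner of $c_i$ has not spoken since. The claim follows because a cell is marked only during its owner's turns.

By (2), $z_i$ then takes each value with conditional probability at most $2/K$. The conditional probability of a hit at $\tau_i$ is therefore at most $2F_{i+1}/K$, where $F_{i+1}$ is the number of cells of table $i+1$ marked at the start of $\tau_i$. All these cells were marked in operations (c), so $\sum_iF_{i+1}\le F$. Hence the probability that any hit occurs is at most $2\,\mathbb EF/K$.

If no hit occurs, the same reasoning shows that $c_\ell$ is unmarked at the end. The observer knows the blackboard and $z_0,\dots,z_{\ell-1}$, so it knows the guess. By (2), the guess is correct with conditional probability at most $2/K$. Adding the two probabilities and using (3) proves the lemma. ∎

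## C Proof of Proposition 4.3

Give table $i$ to player $i$, who can then construct block $i$. To simulate a pass, the players speak in the order $p,p-1,\dots,0$. Each runs the algorithm on one block, starting from the last memory content on the blackboard, and writes the new content. Thus $R=p(p+1)$ and $C=RM$.

Within a pass the speakers are in decreasing order, so an increasing subsequence uses at most one turn of each pass. Hence $0,1,\dots,p$ is not a subsequence of the list of speakers. By Lemma 4.2, a guess for $z_p$ succeeds with probability at most
$$\frac{2(2p^2M+4p^2+3p^2)}{K}\le\frac{18p^2M}{K}.$$

It remains to turn an accurate output into a correct guess. It suffices to identify the true states of layer $p$, since they form the graph of $z_p$.

Suppose that $\|\hat V-V^*\|_\infty<\Delta_p/2$. Some deterministic policy is optimal, so Lemma 4.1(b) applies to $V^*$ at false states. The true states of layer $p$ are then exactly those with $\hat V(s)>\gamma^pH-\Delta_p/2$.

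Suppose instead that $\|V^\pi-V^*\|_\infty<\Delta_p$. By Lemma 4.1, $\pi(s)=z_{p-1}$ at every true state of layer $p$. This action is unavailable at false states. The true states are therefore exactly those with $\pi(s)=z_{p-1}$, and Lemma 4.2 allows the guess to use $z_{p-1}$. ∎

## D Proof of Theorem 5.1

Fix an integer $k$ with $(k+2)\delta>2$ and $(k+2)(1-\delta)>2c$. Use Construction 1 with $\ell=p$, and let $w\to\infty$. Then $n=\Theta(w^2)$ and $N=\Theta(w^{k+2})$. Hence $N=n^{O(1)}$, and $N^{1-\delta}\ge n^c$ for large $w$.

For $M=N^{1-\delta}$, the probability in Proposition 4.3 is
$$O\big(w^{(k+2)(1-\delta)-k}\big)=O\big(w^{2-(k+2)\delta}\big)=o(1).$$
Moreover, $\Delta_p=\gamma^pH(1-k/w)^p=(1-o(1))\gamma^pH$. This proves the theorem. ∎

**Larger memory.** Take $k=\lfloor w/\log w\rfloor$ instead. Then $k/w\to0$, $\log N=\Theta(w)$ and $N=\Theta(w^2K)$. For $M=N/\log^3N$ we get $M/K=O(1/w)$, so the same error bounds hold.

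**A single trajectory.** Add a deterministic path of $d$ new states. Give every old state a reset action leading to the first state of the path. Give the last state of the path one action leading to each old state. All new rewards are zero.

Replace each tuple $(s,a,r,s')$ by a closed walk. The walk moves from the end of the path to $s$, performs the tuple, resets from $s'$, and follows the path to its end. The concatenation of these walks is one closed trajectory. Each block still has a fixed length and depends on one table.

A policy collects at most $\gamma^dH$ from its first reset onward. The upper bounds of Lemma 4.1 therefore increase by at most $\gamma^dH$, and true states still have optimal value at least $\gamma^iH$. Proposition 4.3 then holds with $\Delta_p-\gamma^dH$ in place of $\Delta_p$. Taking $d=w$ and increasing $k$ to account for the longer dataset gives the same theorem.

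## E Proof of Theorem 5.3

Let $w$ be the largest power of two with $(p+1)w^2\le n$. Then $w\ge\sqrt{n/(8p)}$. The third bound on $p$ gives $w\ge\log n/\sqrt{8\kappa}$, so in particular $w\ge2$ when $\kappa$ is small.

Let $k$ be the least integer with $w^k\ge n^{c+3}$. Then $k\le(c+4)\log n$, and hence $k/w\le1/2$ when $\kappa$ is small. Use Construction 1 with $\ell=p$, and add isolated absorbing states with zero reward until there are $n$ states. The dataset has at most $pw^2\cdot wn^{c+3}+n\le n^{c+5}$ tuples.

For small $\kappa$, the first two bounds on $p$ give
$$2p(1-\gamma)\le\frac L8,\qquad \frac{2pk}{w}\le2(c+4)\log n\,\sqrt{\frac{8p^3}{n}}\le\frac L8 .$$
Since $1-u\ge e^{-2u}$ for $0\le u\le1/2$, it follows that
$$\Delta_p\ge e^{-L/4}H=\epsilon^{1/4}H>2\epsilon H .$$
By Proposition 4.3, the error is at most $\epsilon H$ with probability at most $18n^{c+2}/n^{c+3}$. This is less than $1/2$ for $n>36$. ∎

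## F Proof of Theorem 5.4

We merge about $q$ actions of Construction 1 into one action that selects among them at random. The agent may retry until it obtains an outcome it likes. This divides the number of actions by about $q$ and multiplies the time spent in a layer by about $q$.

**Step F.1 (Parameters).** Let $w$ be the power of two in $[H^4,2H^4)$, and put
$$\lambda=\log w,\qquad \ell=4(p+1),\qquad t=768\,\ell .$$
Let $q$ be the power of two with
$$\frac{H}{48\ell\lambda}<q\le\frac{H}{24\ell\lambda}.$$
Since $p\le H^{1/4}$, for large $H$ we have $q\ge\sqrt H$, $qt\le H\le w^{1/4}$ and $\ell t\le w^{1/2}$.

Take $k=3$, so that $K=w^3$, and draw $z_0,f_1,\dots,f_\ell$ as before. Fix a set $X\subset\mathbb F$ of size $t$.

The set $Z$ splits into $w^2$ classes, each consisting of $w$ polynomials that differ by constants. Group the classes into $w^2/q$ *bins* of $q$ classes each. Given $z\in Z$ and $x'\in X$, each class has exactly one member that agrees with $z$ at $x'$. Each bin therefore has at most $qt$ members that agree with $z$ somewhere on $X$.

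**Step F.2 (The MDP).** The *claim states* are the triples $(i,x,y)$ with $0\le i\le\ell$, $x\in X$ and $y\in\mathbb F$. They are true or false as before. Those in layer $0$ are absorbing, with reward $1$ if true and $0$ if false. All other rewards are zero.

Each claim state $u=(i,x,y)$ with $i\ge1$ has the following private structure, which also belongs to layer $i$.

- The state $u$ is the root of a complete binary tree with one leaf for each bin. An internal node has two actions, leading to its two children.
- There is a *port* for each $(x',y')\in X\times\mathbb F$. It has two actions: *exit*, leading to $(i-1,x',y')$, and *retry*, leading to $u$. One further blank port has only the retry action.
- A leaf has one action and $2q$ slots. The *members* of the leaf are the polynomials $g$ in its bin with $f_i(g)(x)=y$. They fill the slots in a fixed order, and any excess members are discarded. The action draws a slot and a point $x'\in X$ uniformly. It leads to the port $(x',g(x'))$ if the slot holds $g$, and to the blank port if the slot is empty.

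A leaf action is listed as $2qt$ tuples, and every other action as one tuple. The dataset lists all even layers first and all odd layers after them. The tuples of layer $i$ depend only on table $i$.

Since $tw\le w^2/q$, we have $n=\Theta(\ell tw^3/q)$. Thus $n,N=H^{O(1)}$ and
$$K=\Theta\Big(\frac{nq}{\ell t}\Big)=\Theta\Big(\frac{nH}{p^3\log H}\Big).\tag{4}$$

A *trial* starts at a claim state of a layer $i\ge1$, passes through a leaf and a port, and ends at a claim state. It takes exactly $m=\log(w^2/q)+2$ transitions, and $\lambda\le m\le3\lambda$.

**Step F.3 (A likely event).** We show that both of the following hold with probability $1-o(1)$ as $H\to\infty$.

(i) No leaf of any layer $i$ has more than four members that agree with $z_{i-1}$ somewhere on $X$.

(ii) The polynomial $z_{i-1}$ is not discarded at any true claim state of any layer $i\ge1$.

The table $f_i$ is independent of $z_{i-1}$. For a fixed leaf, the polynomials in its bin are members independently with probability $1/w$. By Step F.1, the leaf violates (i) with probability at most $(qt/w)^5\le w^{-15/4}$. There are at most $\ell tw^3\le w^{7/2}$ leaves, so (i) fails with probability at most $w^{-1/4}$.

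For (ii), condition on $z_{i-1}$ and $z_i$. At a true claim state, the leaf containing $z_{i-1}$ has a binomial number of other members, with mean at most $q$. By the Chernoff bound, this number is at least $2q$ with probability at most $e^{-q/3}$. There are $\ell t$ such claim states, and $\ell te^{-q/3}=o(1)$.

**Step F.4 (The value gap).** Assume (i) and (ii). From a true claim state of layer $i\ge1$, let the agent go to the leaf containing $z_{i-1}$, and let it exit exactly when the exit leads to a true state. Each trial moves down one layer with probability at least $1/(2q)$. The time $\sigma$ needed to reach layer $0$ therefore satisfies $\mathbb E\sigma\le2q\ell m\le H/4$. Hence every true claim state has
$$V^*\ge H\,\mathbb E\gamma^\sigma\ge H-\mathbb E\sigma\ge\frac{3H}4 .$$

Let $v$ be the largest optimal value of a false claim state. At a false claim state of layer $i\ge1$, no leaf has $z_{i-1}$ as a member. Any other polynomial agrees with $z_{i-1}$ at no more than two points. By (i), whichever leaf is chosen, the port reached has an exit to a true state with probability at most $8/(2qt)$. In every other case the trial ends at a false claim state.

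False states of layer $0$ have value zero, so
$$v\le\gamma^m\Big(\frac{4H}{qt}+v\Big).$$
Using $\gamma^{-m}-1\ge m/H$, we obtain
$$v\le\frac{4H^2}{qtm}\le\frac{192\,\ell H}{t}=\frac H4 .$$

A vector with error less than $H/4$ therefore identifies the true claim states of layer $\ell$. Since $t\ge3$, these determine $z_\ell$. If the algorithm returns a policy with error at most $H/8$, one more call to the critic produces such a vector. In either case, $p+1$ steps find $z_\ell$ with probability at least $1/2-o(1)$.

**Step F.5 (Simulation by two players).** Alice holds the even tables and Bob holds the odd tables. A pass is simulated by two messages of $M$ bits, as in Appendix C.

Consider a call to the critic. The policy and any auxiliary rewards are determined by the memory content and the random string, so both players know them. Let $v_i$ be the vector of values of this policy at the claim states of layer $i$. For $i\ge1$,
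$$v_i=a_i+W_iv_{i-1}.$$
Here $a_i(u)$ is the expected discounted reward collected from $u$ before leaving layer $i$. The entry $W_i(u,u')$ is the expectation of $\gamma^{\sigma}$ on the event that layer $i-1$ is entered at $u'$, where $\sigma$ is now the time of entry. The matrix $W_i$ is substochastic. The owner of table $i$ can compute $a_i$ and $W_i$, and Alice can compute $v_0$.

In two turns the players write all these entries, rounded down to multiples of a number $\eta$. There are $O(n)$ entries, because the matrices have one entry for each non-blank port. Both players can then compute every $v_i$ with error $O(\ell twH\eta)$.

Each $Q$-value in a layer $i\ge1$ is an affine function of $v_{i-1}$ whose coefficients are nonnegative and sum to at most one. The owner of the layer knows this function, and Alice knows the $Q$-values of layer $0$. In two more turns the players write all $Q$-values. Choosing $\log(1/\eta)=b+O(\log H)$ makes them accurate to $2^{-b}$, so this procedure is a valid critic. Both players can now update the algorithm's memory.

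Pad every step to four alternating turns, each of the same length $O(M+n(b+\log H))$. The protocol has $4(p+1)=\ell$ turns, so its list of speakers has no subsequence of length $\ell+1$. Lemma 4.2 and Step F.4 give
$$\frac12-o(1)\le\frac{O\big(p\,(M+n(b+\log H))\big)}{K}.$$
Substituting (4) proves the theorem. ∎
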